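# Feedback Attains the Genie-Aided Exponent of Type-Based Distributed Hypothesis Testing under a Peak Energy Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tong, Xu and Huang gave a type-based code for distributed hypothesis testing over parallel Gaussian channels that achieves an error exponent $E^\odot$. Their power constraint holds in expectation, and their code relies on rare signals of enormous amplitude. We determine how much of $E^\odot$ survives when the energy limit must hold in every realization. We allow any number of nodes and any two joint distributions with the same finite support. If each node has noiseless feedback from its own channel, the optimal type-based exponent is exactly $E^\odot$, and feedback from all the channels does not increase it. We also find the complete trade-off between the two error exponents. With $r$ rounds of transmission, each node hearing only its own channel between rounds, the worst-case fraction of $E^\odot$ that is lost lies between $1/(2r)$ and $2/(r+3)$. Without feedback it is therefore exactly one half. The main tool is a feedback code in which any two of subexponentially many messages are separated, along every output sequence, almost as well as two antipodal signals.

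**Keywords:** hypothesis testing; distributed system; Gaussian channel; feedback; peak energy constraint

## 1. Introduction

In distributed hypothesis testing (DHT), several nodes observe different components of a random source, and a decision center must identify the joint distribution from their messages [1]. Tong, Xu and Huang [2] studied this problem when each node encodes the empirical distribution (type) of its data over an additive white Gaussian noise (AWGN) channel. They achieved an exponent $E^\odot$ defined by a genie: some nodes deliver their types without noise, the others are told the hypothesis and send it by antipodal signaling, and the least favorable split of the nodes is taken.

Their code uses the fact that power is limited only on average. A node with an atypical type transmits at amplitude at least $\exp(n^{(1-\gamma)/2})$, where $n$ is the sample size and $0<\gamma<1$. Such types are rare, but they are the ones that govern the error exponent. This raises the question of how far the code can be improved. Can a transmitter with a fixed battery achieve $E^\odot$, and if not, what else does it need?

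We answer this question in three steps. First, Section 4 constructs a feedback code for a single AWGN channel. Without feedback, three signals cannot be pairwise antipodal. We show that feedback asymptotically removes this obstruction: the distances from the output to the inputs of any two messages sum to almost $2\sqrt{\mathcal E}$, where $\mathcal E$ is the energy limit. This strengthens Pinsker's zero-rate theorem [3], and it gives the optimal zero-rate trade-off between erasures and undetected errors.

Second, Section 5 applies the code to DHT for finite-alphabet hypotheses with a common support. With noiseless feedback and a peak energy constraint, $E^\odot$ is the exact optimal exponent of type-based schemes. One set of encoders, which does not depend on the hypotheses, attains the whole optimal trade-off between the two kinds of error. When the nodes' observations are independent under both hypotheses, these encoders are optimal among all encoders, type-based or not.

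Third, Section 6 shows that feedback is necessary and measures how much is needed. Suppose that there are $r$ rounds and each node hears only its own channel between rounds. The fraction $(r+1)/(r+3)$ of $E^\odot$ is always achievable, while two-node examples show that no fraction above $1-1/(2r)$ can be guaranteed. The bounds meet at $1/2$ when there is no feedback.

## 2. Problem Formulations

Let $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_K$ be finite, and write $[K]=\{1,\dots,K\}$. Under hypothesis $\mathsf H_i$, $i=0,1$, we draw $n$ independent samples from a distribution $P^{(i)}$ on $\mathcal X$. As in [2], $P^{(0)}$ and $P^{(1)}$ have the same support. We do not require their marginals to differ. Node $k$ sees the $k$-th component of each sample. Its type is $\hat P_{X_k}$, and the joint type is $\hat P_{X^K}$.

The center outputs $\hat{\mathsf H}$, with error probabilities $\alpha_i=\mathbb P(\hat{\mathsf H}\ne\mathsf H_i\mid\mathsf H_i)$. A sequence of schemes *achieves* $(e_0,e_1)\in[0,\infty)^2$ if $\liminf_n-\frac1n\log\alpha_i\ge e_i$ for $i=0,1$. Its *error exponent* is

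$$\liminf_{n\to\infty}-\frac1n\log(\alpha_0+\alpha_1), \tag{1}$$

which is the Bayesian exponent for any fixed positive priors. Our upper bounds on (1) also hold with $\limsup$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and all encoders and decision rules are deterministic and measurable.

### 2.1. AWGN Channels with Feedback and a Peak Energy Constraint

Each node has $m$ channel uses, where $n/m\to\mu\in(0,\infty)$. Node $k$ sends $g_k\in\mathbb R^m$ and the center receives $Y_k=g_k+Z_k$. The noises $Z_k\sim\mathcal N(0,\sigma_k^2I_m)$ are independent of one another and of the data.

With *local feedback*, each symbol of $g_k$ may depend on the data of node $k$ and on the earlier outputs of channel $k$. With *full feedback*, it may also depend on the earlier outputs of the other channels. A scheme is *type-based* if node $k$ uses its data only through $\hat P_{X_k}$.

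Fix powers $p_k>0$. In place of the constraint $\mathbb E\|g_k\|^2\le mp_k$ of [2], we impose the *peak energy constraint*

$$\|g_k\|^2\le mp_k\quad\text{for all data and all output sequences.} \tag{2}$$

### 2.2. Transmission in a Limited Number of Rounds

In an *$r$-round scheme*, the block is divided in advance into $r$ consecutive intervals of arbitrary lengths. A node learns the outputs of its own channel at the end of each interval and receives nothing else. Thus $r=1$ means no feedback. We write $E_r$ for the supremum of (1) over type-based $r$-round schemes satisfying (2).

## 3. Related Works

For noiseless links of zero rate, tests based on the marginal types are analyzed in [1,4–6]. DHT over discrete noisy channels is studied in [7,8]. The recent papers [9,10] determine Stein exponents under sublinear resource constraints, and [10] compares expected with almost-sure constraints. In our problem both errors decay exponentially and the energy is linear in $n$.

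The closest work is [2], from which we take the source model and the quantity $E^\odot$. Theorem 3 of [2] asserts that $E^\odot$ is optimal without feedback under the expected power constraint. We do not use that theorem and make no claim about the optimum in that model. Our converse is proved directly and depends on (2).

For a single AWGN channel of power $p$ and noise variance $\sigma^2$, the exponent for $L$ messages without feedback is $\frac{L}{L-1}\frac{p}{4\sigma^2}$ [11]. Under a peak energy constraint, feedback does not improve it for $L=2$ [12], but Pinsker [3] showed that feedback raises it to $p/(2\sigma^2)$ for every fixed $L$. Two-phase schemes that assign opposite signals to the two leading messages appear in [13,14], which treat noisy feedback. Signaling one message against all the others is the confirmation phase of Yamamoto and Itoh [15]. For discrete channels, Nakiboğlu and Zheng [16] bound the errors-and-erasures trade-off and prove that feedback does not improve the two-message trade-off.

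A decoding guarantee like Pinsker's is not enough for DHT. Decoding each type and taking a union bound guarantees at most the exponent of the weakest channel. In contrast, at low power and with distinct marginals, $E^\odot$ is the sum of the channel exponents. We need to control the evidence that every output gives about every pair of messages. To do so we treat the noise as an adversary, following Berlekamp [17], and use the regularized-leader argument from online learning [18].

## 4. Pairwise Antipodal Coding over an AWGN Channel with Feedback

This section concerns one channel and $L$ messages. Given an output sequence $y$, let $g_j(y)$ be the input sequence that message $j$ would produce in response to $y$. The receiver can compute it for every $j$, whichever message was sent.

**Definition 1.** *The residual of message $j$ is $S_j(y)\triangleq\|y-g_j(y)\|^2$. The contribution of the first $t$ rounds to this sum is denoted by $S_{j,t}$.*

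The residual of the transmitted message is the energy of the noise. For two antipodal signals of energy $\mathcal E$, the triangle inequality gives $\sqrt{S_1}+\sqrt{S_2}\ge2\sqrt{\mathcal E}$. The next theorem nearly attains this for all pairs at once.

**Theorem 1.** *Let $L\ge2$, $r\ge1$, $\mathcal E>0$, $0<\kappa<1$ and $d=\lceil4\kappa^{-2}\log L\rceil$. There is an $r$-round code with $d$ channel uses per round such that, for all $y\in\mathbb R^{rd}$ and all $j\ne j'$,*

$$\|g_j(y)\|^2\le\mathcal E,\qquad \sqrt{S_j(y)}+\sqrt{S_{j'}(y)}\ \ge\ 2\sqrt{\rho(r,\kappa)\,\mathcal E}, \tag{3}$$

*where*

$$\rho(r,\kappa)\triangleq\frac{r+1}{r+3}\cdot\frac{1-\kappa}{1+8\kappa}.$$

We construct the code in the next two subsections.

### 4.1. The Constellation for One Round

Let $\Delta$ be the set of probability vectors on $\{1,\dots,L\}$. For $q\in\Delta$ and vectors $c=(c_1,\dots,c_L)$, the variance of the constellation has three equivalent forms:

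$$V(q;c)\triangleq\min_z\sum_jq_j\|z-c_j\|^2=\sum_jq_j\|c_j\|^2-\Big\|\sum_jq_jc_j\Big\|^2=\frac12\sum_{j,j'}q_jq_{j'}\|c_j-c_{j'}\|^2. \tag{4}$$

We compare it with

$$\phi(q)\triangleq1-\big(2\max_jq_j-1\big)_+^2,$$

where $(x)_+=\max\{x,0\}$. The function $\phi$ is concave, because the square of a nonnegative convex function is convex. If $q$ puts masses $1-s$ and $s$ on two messages, then $\phi(q)=4s(1-s)$, which is the variance of an antipodal pair of unit vectors.

**Lemma 1.** *For every $w\in\Delta$ there are unit vectors $c_1(w),\dots,c_L(w)\in\mathbb R^L$ such that*

$$V(q;c(w))\ge\phi(q)-4\|q-w\|^2\quad\text{for all }q\in\Delta. \tag{5}$$

*Moreover, $\|c_j(w)\|_1\le3$, and each difference $c_j(w)-c_{j'}(w)$ has at most two nonzero coordinates.*

**Proof.** The construction is given in Appendix A. □

### 4.2. The Feedback Code

Choose unit vectors $v_1,\dots,v_L\in\{\pm d^{-1/2}\}^d$ with $|\langle v_j,v_{j'}\rangle|\le\kappa$ for $j\ne j'$. They exist because, by Hoeffding's inequality, a uniformly random choice fails with probability less than $L^2e^{-d\kappa^2/2}\le1$. Let $T$ be the matrix with columns $v_j$, and set

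$$b\triangleq\frac{\mathcal E}{(r+3)(1+8\kappa)}.$$

**First round:** Message $j$ sends $2\sqrt b\,v_j$.

**Later rounds:** After round $t$, both terminals form

$$F_t(q)\triangleq\frac{\sum_jq_jS_{j,t}}{(1-\kappa)b}-(t-1)\phi(q)-4\big(1-\|q\|^2\big). \tag{6}$$

This function is strongly convex, so it has a unique minimizer $w_t\in\Delta$. If $t<r$, message $j$ sends $\sqrt b\,Tc_j(w_t)$ in round $t+1$.

Each constellation is thus matched to the currently least favorable mixture of messages. Every other mixture has enough slack, thanks to the quadratic term in (6), to absorb the deficit in (5).

**Proposition 1.** *For every output sequence, $F_t\ge0$ on $\Delta$ for $t=1,\dots,r$, and the code satisfies (3).*

**Proof.** This is shown in Appendix B, and it proves Theorem 1. □

### 4.3. The Converse for Two Signals

Our converses use a standard change of measure. A *strategy* is a map $g:\mathbb R^N\to\mathbb R^N$ whose $t$-th coordinate depends only on $y_1,\dots,y_{t-1}$. With unit noise variance, its output density is

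$$W_g(y)=(2\pi)^{-N/2}\exp\big(-\tfrac12\|y-g(y)\|^2\big).$$

We use the same symbol for the corresponding probability measure.

**Lemma 2.** *Let $u,g,g^{(0)},g^{(1)}$ be strategies.*

*(a) Suppose that $\|u(y)-g(y)\|^2\le C$ for all $y$, and let $\tau>0$. Outside a set of $W_u$-probability at most $C/\tau^2$,*

$$W_g(y)\ge W_u(y)\exp\big(-\tfrac12\|u(y)-g(y)\|^2-\tau\big).$$

*(b) Suppose that $\frac12\|u(y)-g^{(i)}(y)\|^2\le B_i$ for all $y$ and $i=0,1$. Then every measurable set $\mathcal D$ satisfies*

$$e^{B_0}W_{g^{(0)}}(\mathcal D)+e^{B_1}W_{g^{(1)}}(\mathcal D^{\mathsf c})\ge\tfrac12e^{-2\sqrt{B_0+B_1}}.$$

**Proof.** The proof is in Appendix C. □

Theorem 1 and Lemma 2 already settle a point-to-point question. For a decoder that may erase, let $P_{\rm x}$ be the probability of not outputting the sent message, and let $P_{\rm u}$ be the probability of outputting a different message. Both are maximized over the messages.

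**Corollary 1.** *Consider $m$ uses of an AWGN channel with noise variance $\sigma^2$, noiseless feedback and peak energy $mp$. Suppose that $L\ge2$ and $\log L=o(m)$, and put $a=2p/\sigma^2$. If $P_{\rm x}$ must have exponent at least $e_{\rm x}\in(0,a/4]$ per channel use, then the largest exponent of $P_{\rm u}$ is $(\sqrt a-\sqrt{e_{\rm x}})^2$.*

**Proof.** The proof is in Appendix D. □

The endpoint $e_{\rm x}=a/4$ is Pinsker's exponent.

## 5. Type-Based Hypothesis Testing over AWGN Channels with Feedback

We now return to $K$ nodes and define the quantities in the main result.

**Definition 2.** *Let $a_k\triangleq2p_k/(\mu\sigma_k^2)$. For $\omega\subseteq[K]$ and marginals $R=(R_k)_{k\in\omega}$, let*

$$D_i^\omega(R)\triangleq\min\big\{D(Q\|P^{(i)}):[Q]_{X_k}=R_k\text{ for all }k\in\omega\big\},$$

*where $[Q]_{X_k}$ is the $k$-th marginal of $Q$. For $0<\rho\le1$ and $s\in[0,1]^{[K]\setminus\omega}$, put*

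$$J_0\triangleq D_0^\omega(R)+\rho\sum_{k\notin\omega}a_ks_k^2,\qquad J_1\triangleq D_1^\omega(R)+\rho\sum_{k\notin\omega}a_k(1-s_k)^2. \tag{7}$$

*Define $E^\odot(\rho)\triangleq\min_{\omega,R,s}\max\{J_0,J_1\}$. Let $\mathcal R(\rho)$ be the set of $(e_0,e_1)\in[0,\infty)^2$ such that every $(\omega,R,s)$ satisfies $J_0\ge e_0$ or $J_1\ge e_1$.*

The quantity $E^\odot\triangleq E^\odot(1)$ is the one in Equations (32) and (33) of [2]. Indeed, clipping the variable $\theta_k$ there to $[-\sqrt{p_k},\sqrt{p_k}]$ increases neither term of the maximum, and one then substitutes $\theta_k=(1-2s_k)\sqrt{p_k}$. The parameter $\rho$ scales all the powers.

**Theorem 2.** *Let $P^{(0)}$ and $P^{(1)}$ have the same finite support, and impose (2). With either local or full feedback, the pairs achievable by type-based schemes are exactly those in $\mathcal R(1)$, and the optimal error exponent is $E^\odot$. The optimal encoders can be chosen without knowledge of $P^{(0)}$ and $P^{(1)}$. If both distributions are products across the nodes, the same conclusions hold without the type-based restriction.*

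We prove achievability first and then the converse.

### 5.1. The Coding Strategy at the Nodes

Let $r$ be either a fixed integer or $\lfloor n^{1/4}\rfloor$, and let $\rho=\lim_n(r+1)/(r+3)$. Node $k$ sends the index of its type using the code of Theorem 1 with

$$L=(n+1)^{|\mathcal X|},\qquad\mathcal E=mp_k,\qquad\kappa=n^{-1/4}.$$

This takes $rd=O(n^{3/4}\log n)$ channel uses. The remaining uses are left idle and their outputs are ignored. Write $S_k(R_k)$ for the residual of the type $R_k$ on channel $k$.

### 5.2. The Decision Rule and Its Error Exponents

The center does not decode the individual types. It considers the least costly explanation of all the outputs under each hypothesis:

$$\Lambda_i\triangleq\min_{R_1,\dots,R_K}\Big\{D_i^{[K]}(R_1,\dots,R_K)+\sum_{k=1}^K\frac{S_k(R_k)}{2n\sigma_k^2}\Big\}, \tag{8}$$

where the minimum is over types of length $n$. Put $\rho_n=\rho(r,\kappa)\mu m/n$ and $\eta_n=\min\{1,\rho_n/\rho\}$, so that $\eta_n\to1$. Given a target pair $(e_0,e_1)$, the rule is

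$$\hat{\mathsf H}=\mathsf H_1\quad\text{if and only if}\quad\Lambda_0\ge\eta_ne_0. \tag{9}$$

**Proposition 2.** *This scheme achieves every $(e_0,e_1)\in\mathcal R(\rho)$. In particular, it achieves the error exponent $E^\odot(\rho)$.*

**Proof.** The proof is in Appendix E. □

**Remark 1** (Bounded amplitude). *Repetition also bounds the individual symbols. Let $N=\lfloor m/((r+3)d)\rfloor$. Repeat each symbol $N$ times with its amplitude divided by $\sqrt N$, using $4N$ in place of $N$ in the first round. Normalized sums of the outputs reproduce the original channel. Since $\|c_j(w)\|_1\le3$, every input of node $k$ then has magnitude at most $3\sqrt{b/(Nd)}=(3+o(1))\sqrt{p_k}$.*

**Remark 2** (Few feedback bits). *It is enough for the center to return a list of $M$ messages to each node after each round. By Maurey's sampling argument, the empirical distribution $\tilde w$ of $M$ draws from $w_t$ has $\mathbb E\|\tilde w-w_t\|^2\le1/M$. Hence some list has $\|\tilde w-w_t\|\le M^{-1/2}$. Since $\Delta$ has diameter $\sqrt2$, using $c(\tilde w)$ weakens (5), written with $w=w_t$, by at most $12M^{-1/2}$. Appendix B then gives (3) with each $S_j$ replaced by $S_j+12\mathcal EM^{-1/2}$. For $M=\lceil\log n\rceil$, this changes (8) by $o(1)$. The exponents are therefore preserved with $O(\log^2n)$ feedback bits per node per round.*

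### 5.3. The Converse Bound

Under (2), any two inputs of node $k$ are at distance at most $2\sqrt{mp_k}$ along every output sequence. This is the only property of the feedback strategies that the converse needs.

**Proposition 3.** *Consider schemes with full feedback that satisfy (2). Suppose that they are type-based, or that both hypotheses are product distributions. For $\rho=1$ and every $(\omega,R,s)$ with $J_0,J_1<\infty$,*

$$e^{nJ_0}\alpha_0+e^{nJ_1}\alpha_1\ge e^{-o(n)}. \tag{10}$$

**Proof.** The proof is in Appendix F. □

Inequality (10) excludes every pair with $e_0>J_0$ and $e_1>J_1$, and it bounds (1) by $\max\{J_0,J_1\}$. Together with Proposition 2 for $r=\lfloor n^{1/4}\rfloor$, this proves Theorem 2.

## 6. Type-Based Hypothesis Testing with a Limited Number of Rounds

The optimal scheme uses a growing number of rounds. We now show that no fixed number suffices for all instances, and that the loss of our code has the best possible worst-case order in $r$.

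**Theorem 3.** *Fix $r\ge1$, and consider the $r$-round schemes of Section 2.2.*

*(a) Every instance satisfies $E_r\ge E^\odot\big(\frac{r+1}{r+3}\big)\ge\frac{r+1}{r+3}E^\odot$.*

*(b) For every $\epsilon>0$, there is a two-node instance with full support, distinct marginals at both nodes and $E^\odot>0$ in which every $r$-round scheme, type-based or not, has exponent at most $(1-\frac1{2r}+\epsilon)E^\odot$.*

*Consequently, with the supremum taken over all instances with $E^\odot>0$,*

$$\frac1{2r}\ \le\ \sup\frac{E^\odot-E_r}{E^\odot}\ \le\ \frac2{r+3}. \tag{11}$$

Part (a) follows from Proposition 2, because the divergences in (7) are nonnegative. Part (b) combines a bound on codes with a source for which every pair of messages matters.

### 6.1. A Bound on Codes with Few Rounds

Some round must carry a large share of the energy of many messages. Within that round there is no feedback, so two of these messages are far from antipodal.

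**Proposition 4.** *Let $\nu\ge3$ be an integer, $L=r\nu$ and $\beta=\frac{\nu-2}{2r(\nu-1)}$. For every $r$-round code with $L$ messages, unit noise variance and peak energy $\mathcal E$, there are $j<j'$ with*

$$\int\min\{W_{g_j},W_{g_{j'}}\}\,dy\ \ge\ L^{-2}\exp\Big(-\frac{(1-\beta)\mathcal E}2-\sqrt{8L\mathcal E}\Big). \tag{12}$$

**Proof.** The proof is in Appendix G. □

### 6.2. The Example

Let $\mathcal X_1=\{1,\dots,L\}$ and $\mathcal X_2=\{1,\dots,L-1\}$, with $L=r\nu$ as above. The sets

$$A_0=\{(x_1,x_2):x_1\le x_2\},\qquad A_1=\{(x_1,x_2):x_1>x_2\}$$

each have $\binom L2$ elements. For $0<\delta<1/2$, define

$$P^{(i)}=(1-\delta)\,\mathrm{Unif}(A_i)+\delta\,\mathrm{Unif}(A_{1-i}). \tag{13}$$

Both distributions have full support. They give different probabilities to $\{x_1=L\}$ and, since $L\ge3$, to $\{x_2=1\}$. Choose the powers so that $a_1=a_2=a$.

**Proposition 5.** *For the source (13),*

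$$E^\odot\ge\min\Big\{\frac a4,\ \frac{\log(1/\delta)}{2L}-\log2\Big\},$$

*while every $r$-round scheme has exponent at most $(1-\beta)a/4+2\log L$.*

**Proof.** The proof is in Appendix H. □

Now choose $\nu$ so that $\beta\ge\frac1{2r}-\frac\epsilon2$, then $a\ge16\epsilon^{-1}\log L$, and finally $\delta$ small enough that $E^\odot\ge a/4$. This proves Theorem 3(b).

## 7. Discussion

Rare high-power signals and feedback are two ways to reach $E^\odot$. With neither, half of the exponent can be lost, and never more than half. With feedback, the amplitudes can stay within a factor $3+o(1)$ of $\sqrt{p_k}$, and only the center needs to know the hypotheses.

The results have three limitations. The feedback is noiseless. For dependent observations, the converse in Theorem 2 covers only type-based encoders. Finally, Theorem 3(b) is a worst-case statement, whose alphabets and powers depend on $r$ and $\epsilon$, and it assumes that each node hears only its own channel. Feedback across channels cannot raise the limit $E^\odot$ for type-based schemes, but it might approach that limit in fewer rounds. For $r\ge2$, the two sides of (11) differ by a factor less than four, and we do not determine the exact value.

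## 8. Conclusions

Under a peak energy constraint with noiseless feedback, the genie-aided quantity $E^\odot$ is the exact optimal exponent of type-based DHT over parallel AWGN channels. With $r$ rounds and local feedback, the worst-case relative loss is of order $1/r$. Both achievability results come from one code, which makes all pairs of messages nearly antipodal at the same time.

## Appendix A. Proof of Lemma 1

Let $\mathbf e_1,\dots,\mathbf e_L$ be the standard basis of $\mathbb R^L$.

*Case 1: some $w_j\ge1/2$.* Relabel so that $w_1\ge1/2$. Take $c_1=\mathbf e_1$ and $c_j=-\mathbf e_1$ for $j\ne1$. Then $V(q;c)=1-(2q_1-1)^2$, which equals $\phi(q)$ if $q_1\ge1/2$. Otherwise $0<1-2q_1\le2(w_1-q_1)$, so

$$V(q;c)\ge1-4(w_1-q_1)^2\ge\phi(q)-4\|q-w\|^2.$$

The remaining claims are immediate.

*Case 2: all $w_j<1/2$.* Define

$$\Sigma=\sum_j\frac{w_j^2}{1-2w_j},\qquad\gamma_j=\frac1{\sqrt{(1+\Sigma)(1-2w_j)}},\qquad z=\sum_jw_j\gamma_j\mathbf e_j,$$

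and let $c_j=\gamma_j\mathbf e_j-z$. Since $\|z\|^2=\Sigma/(1+\Sigma)$,

$$\|c_j\|^2=\gamma_j^2(1-2w_j)+\|z\|^2=1.$$

Keeping only the $j$-th term of $\Sigma$ gives $\gamma_j^{-2}\ge1-2w_j+w_j^2$. Hence $\gamma_j\le1/(1-w_j)\le2$. By (4),

$$V(q;c)=1-\sum_j\gamma_j^2(q_j-w_j)^2\ge1-4\|q-w\|^2,$$

which implies (5). Finally, $c_j-c_{j'}=\gamma_j\mathbf e_j-\gamma_{j'}\mathbf e_{j'}$, and

$$\|c_j\|_1=\gamma_j(1-w_j)+\sum_{j'\ne j}w_{j'}\gamma_{j'}\le3.$$

## Appendix B. Proof of Proposition 1

For every $z\in\mathbb R^L$,

$$\big|\|Tz\|^2-\|z\|^2\big|\le\kappa\sum_{j\ne j'}|z_jz_{j'}|=\kappa\big(\|z\|_1^2-\|z\|^2\big). \tag{A1}$$

By Lemma 1, $\|Tc_j(w)\|^2\le1+8\kappa$. The total energy is therefore at most $4b+(r-1)(1+8\kappa)b\le\mathcal E$.

If $z$ has at most two nonzero coordinates, then $\|z\|_1^2\le2\|z\|^2$, so (A1) gives $\|Tz\|^2\ge(1-\kappa)\|z\|^2$. The last form of (4) now yields

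$$V(q;Tc(w))\ge(1-\kappa)V(q;c(w)),\qquad V(q;v)\ge(1-\kappa)(1-\|q\|^2). \tag{A2}$$

We prove $F_t\ge0$ by induction. Whatever the first output block is, (4) and (A2) give

$$\sum_jq_jS_{j,1}\ge4bV(q;v)\ge4b(1-\kappa)(1-\|q\|^2).$$

Thus $F_1\ge0$.

Suppose that $F_t\ge0$. The function $F_t(q)-4\|q\|^2$ is convex, so for $0<\lambda<1$,

$$F_t(w_t)\le F_t\big((1-\lambda)w_t+\lambda q\big)\le(1-\lambda)F_t(w_t)+\lambda F_t(q)-4\lambda(1-\lambda)\|q-w_t\|^2.$$

Rearranging, dividing by $\lambda$ and letting $\lambda\to0$, we obtain

$$F_t(q)\ge F_t(w_t)+4\|q-w_t\|^2. \tag{A3}$$

Whatever the next output block is, (4), (A2) and (5) give

$$F_{t+1}(q)-F_t(q)\ge V(q;c(w_t))-\phi(q)\ge-4\|q-w_t\|^2. \tag{A4}$$

Adding (A3) and (A4) shows that $F_{t+1}(q)\ge F_t(w_t)\ge0$.

Now evaluate $F_r$ at $q=(1-s)\mathbf e_j+s\mathbf e_{j'}$, where $0<s<1$. Here $\phi(q)=4s(1-s)$ and $1-\|q\|^2=2s(1-s)$, so

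$$(1-s)S_j+sS_{j'}\ge4s(1-s)(1-\kappa)(r+1)b=4s(1-s)\rho(r,\kappa)\mathcal E.$$

Divide by $s(1-s)$. The infimum of $S_j/s+S_{j'}/(1-s)$ over $s\in(0,1)$ is $(\sqrt{S_j}+\sqrt{S_{j'}})^2$, which proves (3).

## Appendix C. Proof of Lemma 2

Under $W_u$, the coordinates of $Z=Y-u(Y)$ are standard Gaussian, and each is independent of the preceding outputs. We have

$$\log\frac{W_u(Y)}{W_g(Y)}=\frac12\|u(Y)-g(Y)\|^2+\langle u(Y)-g(Y),Z\rangle.$$

The inner product is a sum of martingale differences. It has mean zero and variance $\mathbb E\|u(Y)-g(Y)\|^2\le C$. Chebyshev's inequality gives (a).

Part (b) is trivial if $B_0+B_1=0$. Otherwise, apply (a) to both strategies with $\tau=2\sqrt{B_0+B_1}$. On a set $G$ with $W_u(G)\ge1/2$, we have $e^{B_i}W_{g^{(i)}}\ge e^{-\tau}W_u$ for $i=0,1$. Integrate the first inequality over $G\cap\mathcal D$ and the second over $G\cap\mathcal D^{\mathsf c}$, and add.

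## Appendix D. Proof of Corollary 1

Let $r\to\infty$ and $\kappa\to0$ slowly enough that $rd=o(m)$, and write $\rho_m=\rho(r,\kappa)\to1$. Use the code of Theorem 1 with $\mathcal E=mp$. Output $j$ if $S_j/(2m\sigma^2)<\rho_me_{\rm x}$, and erase if there is no such $j$.

If $j$ meets this condition, then (3) shows that every other message has

$$\frac{S_{j'}}{2m\sigma^2}>\rho_m(\sqrt a-\sqrt{e_{\rm x}})^2\ge\rho_me_{\rm x}.$$

In particular, the decoder is well defined. The residual of the sent message, divided by $\sigma^2$, is chi-squared with $o(m)$ degrees of freedom. For fixed $x>0$, it is at least $2m\rho_mx$ with probability at most $e^{-mx+o(m)}$. This gives both exponents.

For the converse, normalize the noise and fix messages $1$ and $2$. Apply Lemma 2(b) with $u=(1-s)g_1+sg_2$, and let $\mathcal D$ be the set on which the decoder does not output $1$. Since $\frac12\|g_1-g_2\|^2\le ma$,

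$$e^{mas^2}P_{\rm x}+e^{ma(1-s)^2}P_{\rm u}\ge e^{-o(m)}.$$

For $0<s<\sqrt{e_{\rm x}/a}$, the first term decays exponentially. The exponent of $P_{\rm u}$ is therefore at most $a(1-s)^2$. Let $s\uparrow\sqrt{e_{\rm x}/a}$.

## Appendix E. Proof of Proposition 2

Fix any outputs. Let $R$ and $R'$ attain $\Lambda_0$ and $\Lambda_1$ in (8), and let $\omega=\{k:R_k=R'_k\}$. For $k\notin\omega$, put

$$s_k=\frac{\sqrt{S_k(R_k)}}{\sqrt{S_k(R_k)}+\sqrt{S_k(R'_k)}}.$$

By (3), the denominator is positive, and

$$\frac{S_k(R_k)}{2n\sigma_k^2}\ge\rho_na_ks_k^2,\qquad\frac{S_k(R'_k)}{2n\sigma_k^2}\ge\rho_na_k(1-s_k)^2.$$

In (8), drop the residuals with $k\in\omega$ and the marginal constraints with $k\notin\omega$. Since $\eta_n\le1$ and $\rho_n\ge\eta_n\rho$, we get $\Lambda_i\ge\eta_nJ_i$ for $i=0,1$, with $J_0,J_1$ evaluated at $(\omega,(R_k)_{k\in\omega},s)$. As $(e_0,e_1)\in\mathcal R(\rho)$, it follows that

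$$\Lambda_0\ge\eta_ne_0\quad\text{or}\quad\Lambda_1\ge\eta_ne_1.$$

By (9), an error under $\mathsf H_i$ therefore implies $\Lambda_i\ge\eta_ne_i$.

Substituting the true types in (8) gives

$$n\Lambda_i\le nD(\hat P_{X^K}\|P^{(i)})+\tfrac12\chi^2,$$

where $\chi^2$ is the normalized noise energy in the used coordinates. It is chi-squared with $Krd$ degrees of freedom and is independent of the data.

Under $\mathsf H_i$, a joint type $Q$ has probability at most $e^{-nD(Q\|P^{(i)})}$, so $\mathbb Ee^{nD(\hat P_{X^K}\|P^{(i)})}\le(n+1)^{|\mathcal X|}$. Also, $\mathbb Ee^{(1-1/n)\chi^2/2}=n^{Krd/2}$. Markov's inequality applied to $e^{(n-1)\Lambda_i}$ gives

$$\alpha_i\le(n+1)^{|\mathcal X|}\,n^{Krd/2}\,e^{-(n-1)\eta_ne_i}=e^{-ne_i+o(n)}.$$

The last claim holds because $(E^\odot(\rho),E^\odot(\rho))\in\mathcal R(\rho)$.

## Appendix F. Proof of Proposition 3

Let $Q_i$ attain $D_i^\omega(R)$. Both $Q_0$ and $Q_1$ are supported in the common support $\mathcal A$ of the hypotheses. We first approximate them by types whose marginals on $\omega$ agree exactly.

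Let $U\subseteq\mathbb R^{\mathcal A}$ be the space of vectors with zero sum and zero $k$-th marginal for all $k\in\omega$. It is defined by integer equations, so it has a basis of integer vectors. Hence, for some constant $C$, every point of $U$ is within sup-distance $C$ of an integer point of $U$.

Put $\tilde Q_i=(1-n^{-1/2})Q_i+n^{-1/2}P^{(0)}$. Choose a type $Q_{0,n}$ on $\mathcal A$ within sup-distance $1/n$ of $\tilde Q_0$, and an integer point $z\in U$ within sup-distance $C$ of $n(\tilde Q_1-\tilde Q_0)\in U$. Then $Q_{1,n}=Q_{0,n}+z/n$ is within $(C+1)/n$ of $\tilde Q_1$. The entries of $\tilde Q_1$ on $\mathcal A$ are at least a constant times $n^{-1/2}$, so $Q_{1,n}$ is a type for large $n$. We have $Q_{i,n}\to Q_i$, and the two types have the same $k$-th marginal for every $k\in\omega$.

Let $\mathcal T_i$ be the event that the $K$ local types are the marginals of $Q_{i,n}$. The usual lower bound on the probability of a type class gives

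$$\pi_i\triangleq\mathbb P(\mathcal T_i\mid\mathsf H_i)\ge e^{-nD_i^\omega(R)-o(n)}. \tag{A5}$$

Couple the data given $(\mathsf H_0,\mathcal T_0)$ with the data given $(\mathsf H_1,\mathcal T_1)$ so that each node in $\omega$ uses the same input strategy in both cases. For type-based schemes, any coupling does this. For product distributions, the nodes' sequences are conditionally independent and uniform on their type classes, so we can give each node in $\omega$ the same sequence in both cases.

Fix a realization of the coupling. Divide channel $k$ by $\sigma_k$ and list the $Km$ outputs in time order. The two data sets then define two strategies $g^{(0)}$ and $g^{(1)}$. Define $u$ channel by channel:

$$u_k=\begin{cases}g_k^{(0)}=g_k^{(1)},&k\in\omega,\\(1-s_k)g_k^{(0)}+s_kg_k^{(1)},&k\notin\omega.\end{cases}$$

By (2), $\frac12\|g_k^{(0)}-g_k^{(1)}\|^2\le2mp_k/\sigma_k^2=na_k+o(n)$ along every output sequence. Lemma 2(b) thus applies to $\mathcal D=\{\hat{\mathsf H}=\mathsf H_1\}$ with

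$$B_0=n\sum_{k\notin\omega}a_ks_k^2+o(n),\qquad B_1=n\sum_{k\notin\omega}a_k(1-s_k)^2+o(n).$$

These constants do not depend on the realization. Averaging over the coupling gives

$$e^{B_0}\frac{\alpha_0}{\pi_0}+e^{B_1}\frac{\alpha_1}{\pi_1}\ge e^{-O(\sqrt n)}.$$

Combining this with (A5) proves (10).

## Appendix G. Proof of Proposition 4

Append one coordinate to the last round, in which each message sends the square root of its unused energy. Observing an extra coordinate cannot increase the integral in (12). We may therefore assume that $\|g_j(y)\|^2=\mathcal E$ for all $j$ and $y$.

Call a message *heavy* in a round if its input block in that round has energy at least $\mathcal E/r$. Along any output sequence, each of the $r\nu$ messages is heavy at least once. Hence some round has at least $\nu$ heavy messages. Whether a given round has this property is determined by the outputs before it.

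Let the strategy $u$ be zero except in the first such round. In that round, let $z_j$ be the input block of a heavy message $j$, and let $\hat z_j=z_j/\|z_j\|$. Expanding $\|\sum_j\hat z_j\|^2\ge0$ shows that two heavy messages $j<j'$ have

$$\zeta\triangleq\langle\hat z_j,\hat z_{j'}\rangle\ge-\frac1{\nu-1}.$$

Take the lexicographically first such pair, and let $u$ send

$$z=\tfrac12\sqrt{\mathcal E/r}\,(\hat z_j+\hat z_{j'}).$$

Then $\|z\|^2=(1+\zeta)\mathcal E/(2r)\ge\beta\mathcal E$. Since $j$ is heavy, $\langle z,z_j\rangle\ge\|z\|^2$, and so $\|z-z_j\|^2\le\|z_j\|^2-\beta\mathcal E$. The same holds for $j'$. Summing over the rounds, we find that for every $y$ there is a pair with

$$\|u(y)-g_j(y)\|^2\le(1-\beta)\mathcal E,\qquad\|u(y)-g_{j'}(y)\|^2\le(1-\beta)\mathcal E. \tag{A6}$$

Also $\|u(y)\|^2\le\mathcal E$, so the squared distance from $u(y)$ to the input of any message is at most $4\mathcal E$. Apply Lemma 2(a) to all $L$ messages with $\tau=\sqrt{8L\mathcal E}$. The $L$ conclusions hold together on a set of $W_u$-probability at least $1/2$. On that set, (A6) gives

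$$\sum_{j<j'}\min\{W_{g_j}(y),W_{g_{j'}}(y)\}\ge e^{-(1-\beta)\mathcal E/2-\tau}\,W_u(y).$$

Integrating proves (12), since there are fewer than $L^2/2$ pairs.

## Appendix H. Proof of Proposition 5

We first bound $E^\odot$. If some $k\notin\omega$, then

$$\max\{J_0,J_1\}\ge a\max\{s_k^2,(1-s_k)^2\}\ge a/4.$$

For $\omega=\{1,2\}$, let $Q_0$ and $Q_1$ be any two distributions with the same marginals. The function $h(x_1,x_2)=x_1-x_2-\frac12$ has the same mean under both. It satisfies $h\le-\frac12$ on $A_0$, $h\ge\frac12$ on $A_1$, and $|h|\le L-\frac12$ everywhere.

If the common mean is nonnegative, then $Q_0(A_1)\ge1/(2L)$. Otherwise, $Q_1(A_0)\ge1/(2L)$. For the corresponding $i$, the data processing inequality gives

$$D(Q_i\|P^{(i)})\ge Q_i(A_{1-i})\log\frac1\delta-\log2\ge\frac{\log(1/\delta)}{2L}-\log2.$$

This proves the first claim.

Now take any $r$-round scheme. Restricting the encoder of node 1 to the $L$ constant sequences gives an $r$-round code $g_1,\dots,g_L$ with $L$ messages. After normalizing the noise, its peak energy is $\mathcal E=mp_1/\sigma_1^2=na/2+o(n)$. Let $j<j'$ be the pair given by Proposition 4.

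Consider the event that all samples equal $(j,j)\in A_0$ under $\mathsf H_0$, and the event that all samples equal $(j',j)\in A_1$ under $\mathsf H_1$. Each has probability

$$\Big((1-\delta)\Big/\tbinom L2\Big)^n\ge L^{-2n}.$$

Node 2 sees the same sequence in both events. Because feedback is local, its channel output has the same law in both and is independent of the output of channel 1. Every decision rule therefore satisfies

$$\alpha_0+\alpha_1\ge L^{-2n}\int\min\{W_{g_j},W_{g_{j'}}\}\,dy\ge\exp\Big(-n\Big[\frac{(1-\beta)a}4+2\log L\Big]-o(n)\Big).$$

This proves the second claim.
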